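# Narrow convolutional networks cannot adapt to the signal distribution in inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Álamo bounded the risk of trained simplified U-nets, in a $\beta$-smoothing inverse problem with unknown operator, by the Hölder minimax rate $\sigma^{2\alpha}$, where $\alpha=2s/(2s+2\beta+d)$. He proposed to refine this rate according to the distribution of the signals. We show that in general the architecture does not permit this. We construct a distribution on the Hölder ball whose optimal risk decays at a dimension-free rate, nearly parametric in the case of denoising. On it, every simplified U-net of polylogarithmic depth and filter size stays at the rate $\sigma^{2\alpha}$ up to logarithms, however much training data it receives. The underlying result is a sharp trade-off. On the spectral Barron ball, the best convolutional network with one nonlinear stage and $K$ channels has risk $\sigma^{2\alpha}K^{-\min\{\alpha,1-\alpha\}}$ up to logarithms, until this reaches the minimax rate. The lower bound allows any filter sizes, weights and strides, and any activations of polynomial growth. We also prove that deep nonlinear U-nets need polynomially many channels to improve the exponent $2\alpha$. Finally, stable learned filter banks with few channels cannot improve the exponent of wavelet thresholding on images with edges.

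## 1. Introduction

Let $f$ be a function supported in $[0,1]^d$, to be reconstructed from

$$dY(x)=Tf(x)\,dx+\sigma\,dW(x),\tag{1}$$

where $T$ is a translation invariant, $\beta$-smoothing operator and $dW$ is white noise. Del Álamo [7] treats the case in which $T$ is unknown but $N$ examples $(f_i,Y_i)$ are available. The signals $f_i$ and $f$ are drawn from a common distribution $\Pi$ on an $s$-Hölder ball, and a simplified U-net (SU-net) is fitted to the examples by least squares. For large $N$, his Theorem 1 bounds the risk by the minimax rate of the Hölder ball,

$$\sigma^{2\alpha},\qquad \alpha=\frac{2s}{2s+2\beta+d}.\tag{2}$$

His proof compares the trained network with wavelet-vaguelette thresholding [9]. It therefore credits training with finding $T$ and with nothing else. One expects more, because the examples also reveal $\Pi$, and learned filters are meant to exploit it. Accordingly, Section 3 of [7] proposes to adapt the analysis to $\Pi$ and reach the optimal rate for that distribution.

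We show that this cannot be done in general, and we determine what an improvement costs. Consider the spectral Barron ball of order $s$, which lies inside a Hölder ball. Up to logarithms, its minimax rate is

$$r_*(\sigma)=\sigma^{\frac{2s}{s+\beta}}+\sigma^{\frac{2s+d}{s+\beta+d}}.$$

In every dimension this is at most $2\sigma^{\min\{1,\,2s/(s+\beta)\}}$. Theorem 1 shows that the best convolutional network with one nonlinear stage and $K$ channels has risk

$$r(\sigma,K)=\sigma^{2\alpha}K^{-\min\{\alpha,\,1-\alpha\}}+r_*(\sigma),\tag{3}$$

again up to logarithms. For $d=2$, $s=1$ and $\beta=0$, this is of order $\sigma/\sqrt K+\sigma^{4/3}$. SU-nets are such networks with polylogarithmic $K$, so they remain at the rate (2).

### 1.1. Why the number of channels matters

Take a weak oscillation of unknown frequency. It is spread out in space, and it remains so after any convolution. A pointwise nonlinearity can separate it from the noise only if a narrow-band filter has removed most of the noise first. But $K$ filters cover only $K$ bands.

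This picture ignores cancellations between channels, which can be strong when the weights are large. Our proof handles them through an algebraic constraint. Write the Jacobian of the network, averaged over the noise, as a kernel in the Fourier domain. Each diagonal of this kernel lies in a space of dimension at most $K$ that does not depend on the signal. A good reconstruction needs the main diagonal to follow the unknown frequency, and a small space cannot do that.

### 1.2. Literature on restricted classes of estimators

For linear estimators it is classical that $\ell^1$-type balls are as hard as their quadratically convex hulls [11]. Theorem 1 shows how slowly this phenomenon disappears as nonlinear channels are added. Barron [1] used oscillations of unknown frequency to bound approximation from fixed linear spaces. His positive results concern networks whose input is the point $x$. Here, as in [7], the input is the data $Y$.

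The weakness of wavelets on edges [6] and on oscillatory patterns [8] is well known, but those results concern prescribed systems. They leave open whether a learned filter bank of similar size does better. Eldan and Shamir [12] proved lower bounds for one hidden layer with unrestricted weights, in a problem of scalar function approximation. For U-nets, the theory in [7, 15, 17] describes what the architecture can represent or learn. Kadkhodaie et al. [14] observed that trained U-nets denoise some low-dimensional families of images suboptimally. We know of no earlier sharp relation between channels and risk that holds over all learned filters.

Our tools are classical. We combine Bussgang's linearization [4], the fiber decomposition of shift-invariant spaces [3], applied here to operators, and the van Trees inequality [13]. The bound for deep U-nets uses mutual information as in decentralized estimation [18]. The upper bounds rest on the oracle inequality of [10], on the idea of thresholding in blocks [5], and on the chirp identity of [2].

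### 1.3. Contributions

Our main contribution is the trade-off (3), for all $s,\beta,d,K$ and for each operator in the class of [7]. We add three results that locate the obstruction.

- Arbitrary nonlinear layers inside the U-net do not remove it (Theorem 2).
- Two layers with long filters and at most two channels each do remove it (Proposition 1).
- For stable networks with one nonlinear stage, it also occurs on images with edges (Theorem 3).

The lower bounds hold for every choice of weights. They therefore apply to every training procedure and every $N$, even when $T$ and $\Pi$ are known.

### 1.4. Organization of the paper

Sections 2.1 and 2.2 define the model and the networks. Section 2.3 states the results, and Section 2.4 reduces the main ones to three propositions. Section 3 discusses open questions, and Section 4 contains the remaining proofs.

## 2. Results

### 2.1. Assumptions

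We write $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, $\tau_ug=g(\cdot-u)$ and $\ell=\log(1/\sigma)$. The norm $\|\cdot\|$ of a function is that of $L^2(\mathbb R^d)$. The risks of an estimator $F$ are

$$R(F,f)=\mathbb E\|F(Y)-f\|^2,\qquad R(F,\Pi)=\int R(F,f)\,d\Pi(f).$$

Constants $c,C>0$ may change from line to line. They depend only on $d,s,\beta,L,a_1,a_2$ and on the parameters $A,q$ below. Throughout, $\sigma$ is smaller than such a constant.

**Definition 1** (Operators). For $\beta\ge0$, the operator $T$ is a Fourier multiplier that preserves real functions. Its symbol has modulus between $a_1\langle\xi\rangle^{-\beta}$ and $a_2\langle\xi\rangle^{-\beta}$.

These are the operators of [7, Definition 1]. Our results hold for each of them separately.

**Definition 2** (Barron ball). For $s,L>0$, the set $\mathcal B^s_L$ consists of the real functions supported in $[0,1]^d$ with $\int\langle\xi\rangle^s|\hat f(\xi)|\,d\xi\le L$.

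This set lies in the $s$-Hölder ball of radius $CL$. Fix $\tilde\chi\in C_c^\infty$ with $0\le\tilde\chi\le1$ and $\tilde\chi=1$ on $[0,1]^d$. The identity $f=\tilde\chi f$ gives $\sup_\xi\langle\xi\rangle^s|\hat f(\xi)|\le CL$, and hence

$$\|f\|_{H^s}\le CL\qquad\text{for } f\in\mathcal B^s_L.\tag{4}$$

We also fix a real cutoff $\chi\in C_c^\infty((0,1)^d)$ of Gevrey class 2, equal to one near the center $x_0$ of the cube. Thus $|\hat\chi(\xi)|\le Ce^{-c|\xi|^{1/2}}$.

**Remark 1** (Observation window). We observe (1) on all of $\mathbb R^d$. In [7] the data live on a bounded set $\mathbb M$, which contains the shifted input filters of the network constructed there (Assumption 1 and Proposition 6). For networks whose shifted filters lie in $\mathbb M$, the two experiments coincide. Filters cut off by the boundary of $\mathbb M$ are no longer translates of each other, so Theorem 1 counts them as separate channels. Remark 2 covers U-nets with such filters.

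### 2.2. Formalization of the networks

**Definition 3** (Filter networks). A *filter network with $K$ channels* is a finite sum

$$F(Y)=\sum_l\sum_{u\in\Gamma_l}\rho_{l,u}\big(\langle Y,\tau_u\psi_{l,1}\rangle,\dots,\langle Y,\tau_u\psi_{l,K_l}\rangle\big)\,\tau_u\phi_l,\qquad\sum_lK_l\le K.$$

Here $\Gamma_l\subset\mathbb R^d$ are finite sets, $\psi_{l,k}$ and $\phi_l$ are real functions in $L^2$, and the activations $\rho_{l,u}$ are measurable with at most polynomial growth. We denote this class by $\mathcal N_K$. The network is *scalar* if every $K_l$ equals one.

No norm is constrained, and the activation may change with the position. The activation may itself be a deep network. For instance, a stride-one convolutional network with a receptive field of $K$ pixels belongs to $\mathcal N_K$, whatever its depth and hidden width.

An SU-net [7, Definition 4] consists of a convolution, a linear contracting path, thresholding in the skip connections, and a linear expanding path.

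**Lemma 1.** An SU-net of depth $J$, with discrete filters supported in cubes of $S$ points, is a scalar filter network with at most $CJ^{d+1}S$ channels.

The next class allows nonlinearities everywhere, as in the original U-net [16].

**Definition 4** (U-nets). Fix $A\ge1$. A *U-net with $K$ channels* has depth $J\le\ell^A$, reach $1\le w\le\ell^A$ and grids $\Gamma_j\subset2^{-j}\mathbb Z^d\cap[-w,w]^d$. Its features $z^j_u,\bar z^j_u\in\mathbb R^K$, for $u\in\Gamma_j$, are computed as follows.

- First layer: $z^J_u=(\langle Y,\tau_u\psi_k\rangle)_{k\le K}$, with filters of arbitrary support.
- Contracting path: $z^j_u$ is a function of the $z^{j+1}_v$ with $|v-u|_\infty\le w2^{-j}$.
- Expanding path: $\bar z^j_u$ is a function of the $z^j_v$ and, if $j\ge1$, the $\bar z^{j-1}_v$ with $|v-u|_\infty\le w2^{-j}$.
- Last layer: $F(Y)=\sum_{k,u}\bar z^J_{u,k}\,\tau_u\phi_k$, with $\phi_k$ supported in $\{|x|_\infty\le w2^{-J}\}$.

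The functions may depend on $j$ and $u$. Their Lipschitz constants, their values at zero and the $L^2$ norms of the filters are bounded by $\exp(\ell^A)$.

For suitable $A$, this includes the class used in [7]. It also includes ReLU U-nets with polylogarithmic depth and kernel size whose widths and weights are polynomial in $1/\sigma$.

### 2.3. Main results

**Theorem 1.** For every $K\ge1$, with $r(\sigma,K)$ as in (3),

$$c\,r(\sigma,K)\le\inf_{F\in\mathcal N_K}\ \sup_{f\in\mathcal B^s_L}R(F,f)\le C\ell^3\,r(\sigma,K).$$

The upper bound is attained by a scalar network with soft thresholding. No estimator has worst-case risk below $c\,r_*(\sigma)$.

Up to logarithms, the minimax rate therefore requires $\sigma^{-d/(s+\beta+d)}$ channels if $s\ge\beta+d/2$, and $\sigma^{-d/(s+\beta)}$ channels if $s\le\beta$. The change of exponent at $\alpha=1/2$ reflects a change in the hardest signal, from one oscillation to a sum of $K$ oscillations.

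**Theorem 2.** Every U-net $F$ with $K$ channels satisfies

$$\sup_{f\in\mathcal B^s_L}R(F,f)\ge\frac{\sigma^{2\alpha}}{K\,\ell^{C}}.$$

**Corollary 1.** There is a distribution $\Pi$ on the $s$-Hölder ball of radius $L$, depending only on $d,s,L$, with the following properties for every $T$ as $\sigma\to0$.

1. Some estimator has $R(F,\Pi)\le\sigma^{\frac{2s}{s+\beta}-o(1)}$.
2. Every filter network and every U-net with at most $\ell^A$ channels has $R(F,\Pi)\ge\sigma^{2\alpha}\ell^{-C}$.

By conditioning on the training data, part 2 applies to trained networks. Thus the exponent of $\sigma$ in [7, Theorem 1] cannot be improved even for this single distribution. This remains true if the depth and the filters are enlarged polylogarithmically and all constraints on the weights are dropped.

Theorem 1 restricts the number of nonlinear stages, and Theorem 2 restricts the length of the inner filters. One of the two restrictions is needed.

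**Proposition 1.** There is a network with risk at most $C\ell^2r_*(\sigma)$ on $\mathcal B^s_L$ that consists of three continuous convolutions, separated by two layers of position-dependent activations. These layers have one and two channels, respectively.

Our last result concerns images. Fix $d\ge2$ and an integer $q>\beta+d/2+1$. Let $\mathcal E$ be the family of images with $q$ parallel straight edges,

$$f(x)=\chi(x)\sum_{i=1}^qc_i\,\mathbf 1\{x\cdot\nu\ge t_i\},\qquad|c_i|\le1,\quad|\nu|=1,\quad t_i\in\mathbb R.$$

For $\kappa\ge1$, a scalar filter network is *$\kappa$-stable* if its activations are 1-Lipschitz and there are $\kappa_1,\kappa_2$ with $\kappa_1\kappa_2\le\kappa$ such that, for all $(c_{l,u})$ and $g$,

$$\Big\|\sum_{l,u}c_{l,u}\tau_u\phi_l\Big\|^2\le\kappa_1^2\sum_{l,u}c_{l,u}^2,\qquad\sum_{l,u}\langle Tg,\tau_u\psi_l\rangle^2\le\kappa_2^2\|g\|^2 .$$

**Theorem 3.** Every $\kappa$-stable scalar filter network with $K$ channels satisfies

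$$\sup_{f\in\mathcal E}R(F,f)\ge c\Big(\frac{\sigma^2}{\kappa^2K}\Big)^{\frac1{2\beta+d}}.$$

The minimax risk on $\mathcal E$ is at most $\sigma^{\frac2{2\beta+1}-o(1)}$.

Wavelet-vaguelette thresholding is 1-stable, and $2/(2\beta+d)$ is its exponent on images with edges (compare [6]). Learning the filters cannot improve this exponent unless $K$ or $\kappa$ grows polynomially.

### 2.4. Structure of the proof

Theorems 1 and 2 use the same priors. Let $\Lambda=2^j$ and $m=2^{id}$ with $0\le i\le j$. Split $\Omega=\{\Lambda,\dots,2\Lambda-1\}^d$ into $m$ congruent cubes. Draw one frequency uniformly from each cube, independently, and call them $\boldsymbol\omega=(\omega_1,\dots,\omega_m)$.

Put $e_\omega(x)=\chi(x)e^{i\omega\cdot x}$, and let $v_1,\dots,v_{2m}$ be the real and imaginary parts of $e_{\omega_1},\dots,e_{\omega_m}$. We define $\Pi_{\Lambda,m}$ as the law of

$$f=a\sum_{k=1}^{2m}\theta_kv_k,\qquad a=c_0\frac{\Lambda^{-s}}m .$$

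The $\theta_k$ are independent of each other and of $\boldsymbol\omega$, with density $p(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Since $\int\langle\xi\rangle^s|\hat v_k|\le C\Lambda^s$, we have $f\in\mathcal B^s_L$ for a small constant $c_0=c_0(d,s,L)$.

**Proposition 2** (Filter networks). Every $F\in\mathcal N_K$ satisfies

$$R(F,\Pi_{\Lambda,m})\ge c\min\Big\{\frac{\Lambda^{-2s}}m,\ \frac{\sigma^2\Lambda^{2\beta+d}\,m}{m+\min\{K,\Lambda^d\}}\Big\}.$$

Every estimator satisfies this with $K=\infty$.

**Proposition 3** (Approximation). Some scalar network in $\mathcal N_K$ with soft thresholding has risk at most $C\ell^3r(\sigma,K)$ on $\mathcal B^s_L$.

**Proposition 4** (U-nets). Let $\sigma^{-\alpha/s}\le\Lambda<2\sigma^{-\alpha/s}$. There is a constant $C_1$ such that, if $K\ell^{C_1}\le m\le\Lambda^d$, every U-net with $K$ channels has $R(F,\Pi_{\Lambda,m})\ge c\Lambda^{-2s}/m$.

We also need a standard bound for maximum likelihood.

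**Lemma 2.** Let $\mathcal G$ be bounded in $H^t$, $t>0$, and contain a $C\sigma$-net for $\|\cdot\|$ of cardinality $e^H$. Then some estimator has risk $O\big((\sigma^2(1+H))^{t/(t+\beta)}\big)$ on $\mathcal G$.

*Proof.* Let $\tilde f$ maximize the likelihood over the net, and let $f_0$ be the net point closest to $f$. Then

$$\|T(\tilde f-f)\|^2\le\|T(f_0-f)\|^2+2\sigma\|T(\tilde f-f_0)\|\,Z,$$

where $Z$ is the largest modulus of at most $e^H$ standard Gaussians. Hence $\mathbb E\|\tilde f-f\|_{H^{-\beta}}^2\le C\sigma^2(1+H)$. Now interpolate between $H^{-\beta}$ and $H^t$ and apply Jensen's inequality. □

*Proof of Theorem 1.* The upper bound is Proposition 3. Put $\Lambda_*=\sigma^{-1/(s+\beta+d)}$. We apply Proposition 2 with the following choices, rounding $\Lambda$ up and $m$ down to admissible values.

| $m$ | $\Lambda$ | Lower bound, up to a constant |
|---|---|---|
| $1$ | $\sigma^{-1/(s+\beta)}$ | $\sigma^{2s/(s+\beta)}$ |
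| $\Lambda^d$ | $\Lambda_*$ | $\sigma^{(2s+d)/(s+\beta+d)}$ |
| $1$ | $(K/\sigma^2)^{1/(2s+2\beta+d)}$ | $\sigma^{2\alpha}K^{-\alpha}$ |
| $K$ | $(K\sigma^2)^{-1/(2s+2\beta+d)}$ | $\sigma^{2\alpha}K^{\alpha-1}$ |

The first two rows hold for all estimators. The last row has $m\le\Lambda^d$ when $K\le\Lambda_*^d$. For larger $K$, its bound follows from the second row. □

*Proof of Theorem 2.* Apply Proposition 4 with the smallest admissible $m$. If there is none, then $K\ell^{C_1}>\Lambda^d$. Since $\Lambda\ge\Lambda_*$, this gives $\sigma^{2\alpha}/(K\ell^{C_1})\le C\Lambda^{-2s-d}\le Cr_*(\sigma)$, and the last claim of Theorem 1 applies. □

*Proof of Corollary 1.* Decrease $c_0$ so that all the priors live on the Hölder ball of radius $L$. Let $\Pi$ be the mixture of the $\Pi_{2^j,2^{id}}$ over $j\ge1$ and $0\le i\le\sqrt j$, with weights proportional to $j^{-2}$.

For $K\le\ell^A$, the priors used in the third row of the table and in the proof of Theorem 2 have $j\asymp\ell$ and $i\le C\log\ell$. Each has weight at least $c\ell^{-2}$ in $\Pi$, which proves part 2.

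Signals with $\Lambda>\sigma^{-1/s}$ have norm at most $C\sigma$. The others involve at most $e^{C\sqrt\ell}$ frequencies. So Lemma 2 applies with $t=s$ and $H\le C\ell e^{C\sqrt\ell}=\sigma^{-o(1)}$, which proves part 1. □

## 3. Conclusion and outlook

A few channels per level are enough to invert a smoothing operator at the Hölder rate. They are not enough to exploit every simple signal distribution. For networks with one nonlinear stage, (3) gives the number of channels that each polynomial improvement costs on the Barron ball.

Several questions remain. We have not determined the logarithmic factors in Theorem 1, and we do not claim that the dependence on $K$ in Theorems 2 and 3 is sharp. The proof of Theorem 3 uses stability and closely spaced edges, so it says nothing about badly conditioned networks or a single edge. Finally, our upper bounds are existence results, with filters that depend on $T$. It would be useful to know how many examples are needed to learn the wide networks that attain (3).

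## 4. Proofs

We use two elementary estimates. Peetre's inequality and the decay of $\hat\chi$ give, for every $n$,

$$|\widehat{Te_\omega}(\eta)|\le C_n\langle\omega\rangle^{-\beta}\langle\eta-\omega\rangle^{-n},\qquad\omega,\eta\in\mathbb R^d.\tag{5}$$

If functions $g_\omega$, $\omega\in\mathbb Z^d$, satisfy $|g_\omega(\eta)|\le\langle\eta-\omega\rangle^{-d-1}$, then the Cauchy–Schwarz inequality and duality give

$$\Big\|\sum_\omega c_\omega g_\omega\Big\|^2\le C\sum_\omega|c_\omega|^2,\qquad\sum_\omega|\langle g_\omega,g\rangle|^2\le C\|g\|^2.\tag{6}$$

### 4.1. Proof of Lemma 1

Both paths of an SU-net are linear. Its output is therefore a sum of terms $\rho(\langle Y,\psi'\rangle)\phi'$, one for each detail coefficient and each coarsest coefficient.

Fix a level $j$, a type of coefficient, and an index $k$. Then $\psi'$ and $\phi'$ are weighted sums of translates of the input and output filters. The sums run over index paths $k_j=k$, $k_{i+1}=2k_i-l_i$, subject to each $k_i$ lying in the index box of level $i$. The weights depend only on the $l_i$. Without the box constraints, changing $k$ would translate $\psi'$ and $\phi'$ by the same vector.

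Now $k_i=2^{i-j}k-r$, where $r$ ranges over a box of side at most $S^{1/d}2^{i-j}$. For each level and each coordinate, the constraint on $r$ changes at only $O(S^{1/d})$ values of that coordinate of $k$. So the indices $k$ fall into $O(J^dS)$ classes, within each of which the pairs $(\psi',\phi')$ are translates of one pair. Summing over levels and types proves the lemma. □

### 4.2. Lower bound for filter networks

Let $F$ be an estimator with finite risk at some signal. Define

$$\bar F(f)=\mathbb EF(Tf+\sigma W),\qquad A_fg=\sigma^{-1}\mathbb E\big[F(Tf+\sigma W)\,\langle W,g\rangle\big].$$

By the Cameron–Martin formula, $\bar F$ is smooth along finite-dimensional subspaces, and its derivative in direction $v$ is $A_fTv$. Bessel's inequality in $L^2(\mathbb P)$ bounds $\sigma^2\|A_f\|_{HS}^2$ by the variance of $F$. Therefore

$$\|\bar F(f)-f\|^2+\sigma^2\|A_f\|_{HS}^2\le R(F,f).\tag{7}$$

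We extend operators to complex functions, write $\phi\otimes\psi$ for the map $g\mapsto\langle g,\psi\rangle\phi$, and put $G_\omega=e_\omega\otimes Te_\omega$.

**Lemma 3.** We have $\|\sum_{\omega\in\Omega}G_\omega\|_{HS}^2\le C\Lambda^{d-2\beta}$. Moreover, for each $F\in\mathcal N_K$ there is an orthogonal projection $\mathsf P$ on the Hilbert–Schmidt operators such that $\mathsf PA_f=A_f$ for all $f$, and

$$\sum_{\omega\in\Omega}\|\mathsf PG_\omega\|_{HS}^2\le C\Lambda^{-2\beta}\min\{K,\Lambda^d\}.$$

*Proof.* We identify the Hilbert–Schmidt operators unitarily with $L^2(d\zeta;L^2(d\eta))$ through

$$\phi\otimes\psi\ \longmapsto\ (2\pi)^{-d}\,\hat\phi(\eta+\zeta)\,\overline{\hat\psi(\eta)}.$$

Translating both $\phi$ and $\psi$ by $u$ multiplies this function by $e^{-i\zeta\cdot u}$, which does not depend on $\eta$.

Consider the unit $(l,u)$. If $g$ is orthogonal to $\tau_u\psi_{l,k}$ for all $k$, then $\langle W,g\rangle$ is independent of its input. Hence there are real numbers $d_{l,k,u}(f)$ with

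$$A_f=\sum_{l,k}\sum_ud_{l,k,u}(f)\ \tau_u\phi_l\otimes\tau_u\psi_{l,k}.$$

For almost every $\zeta$, the fiber of $A_f$ at $\zeta$ thus belongs to

$$V_\zeta=\operatorname{span}\big\{\hat\phi_l(\cdot+\zeta)\,\overline{\hat\psi_{l,k}}\big\}_{l,k}\subset L^2(d\eta).$$

This space has dimension at most $K$ and does not depend on $f$. Let $\mathsf P$ project each fiber onto $V_\zeta$. Gram–Schmidt orthogonalization shows that these projections are measurable in $\zeta$.

Let $g_{\omega,\zeta}$ be the fiber of $G_\omega$. We have $|\hat\chi(\eta+\zeta-\omega)|\le C\langle\zeta\rangle^{-d}\langle\eta-\omega\rangle^d$, so (5) gives

$$|g_{\omega,\zeta}(\eta)|\le C\Lambda^{-\beta}\langle\zeta\rangle^{-d}\langle\eta-\omega\rangle^{-d-1}.$$

The first inequality in (6), integrated over $\zeta$, proves the first claim. The second inequality in (6), summed over an orthonormal basis of $V_\zeta$, yields

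$$\sum_{\omega\in\Omega}\|P_{V_\zeta}g_{\omega,\zeta}\|^2\le CK\Lambda^{-2\beta}\langle\zeta\rangle^{-2d}.$$

Integration over $\zeta$ gives the bound with $K$. The bound with $\Lambda^d$ follows from $\|G_\omega\|_{HS}\le C\Lambda^{-\beta}$. □

*Proof of Proposition 2.* We may assume that $R=R(F,\Pi_{\Lambda,m})$ is finite. For a general estimator, let $\mathsf P$ be the identity, so that Lemma 3 holds with $K=\infty$.

Put $G=\sum_{n=1}^mG_{\omega_n}$ and $b=\bar F(f)-f$. The operators $A_f$ and $T$ are real, and $\sum_k\|v_k\|^2=m\|\chi\|^2$. Hence

$$\sum_k\partial_{\theta_k}\langle b,v_k\rangle=a\big(\operatorname{Re}\langle A_f,G\rangle_{HS}-m\|\chi\|^2\big).$$

We integrate by parts in $\theta$. Since $p(\pm1)=0$, the expectation of the left side equals

$$-\mathbb E\Big\langle b,\sum_k\frac{p'}{p}(\theta_k)\,v_k\Big\rangle .$$

The scores $p'/p(\theta_k)$ are independent and centered, with variance $\pi^2$. By (7), this expectation is at most $C\sqrt{mR}$ in modulus. Also $\langle A_f,G\rangle_{HS}=\langle A_f,\mathsf PG\rangle_{HS}$, so a second use of (7) gives

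$$m\|\chi\|^2\le\sqrt R\,\Big(\frac{C\sqrt m}a+\frac{(\mathbb E\|\mathsf PG\|_{HS}^2)^{1/2}}\sigma\Big).\tag{8}$$

The $\omega_n$ are independent, and each point of $\Omega$ is selected with probability $m\Lambda^{-d}$. By Lemma 3,

$$\begin{aligned}\mathbb E\|\mathsf PG\|_{HS}^2&\le\frac{m^2}{\Lambda^{2d}}\Big\|\sum_{\omega\in\Omega}G_\omega\Big\|_{HS}^2+\frac m{\Lambda^d}\sum_{\omega\in\Omega}\|\mathsf PG_\omega\|_{HS}^2\\&\le C\,m\,\Lambda^{-d-2\beta}\big(m+\min\{K,\Lambda^d\}\big).\end{aligned}$$

Inserting this into (8) and using $ma^2=c_0^2\Lambda^{-2s}/m$ proves the claim. □

### 4.3. Approximation properties

Let $\eta_t$ denote soft thresholding at level $t$, applied separately to real and imaginary parts. We use the oracle inequality of [10]. If $X$ is a real Gaussian with mean $\mu$ and variance at most $\varepsilon^2$, and $t=\varepsilon\sqrt{2\log n}$ with $n\ge2$, then

$$\mathbb E(\eta_t(X)-\mu)^2\le(1+2\log n)\big(\varepsilon^2/n+\min\{\mu^2,\varepsilon^2\}\big).\tag{9}$$

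Let $\bar\Lambda\asymp\sigma^{-1/s}$ be a power of two, and take $n=\bar\Lambda^{2\beta+d}$. By (4), the frequencies outside $[-\bar\Lambda,\bar\Lambda]^d$ contribute at most $C\sigma^2$ to $\|f\|^2$.

*Proof of Proposition 3.* Assume first that $K\ge C\ell$ for a large constant $C$.

**Blocks.** Split $[-\bar\Lambda,\bar\Lambda]^d$ into the cube $[-1,1]^d$, labeled $\Lambda=1$, and the shells $\{\Lambda/2<|\xi|_\infty\le\Lambda\}$ for $\Lambda=2,4,\dots,\bar\Lambda$. Split each of these into cubes $B$ with centers $\xi_B$ and side $\lambda=\max\{1,\Lambda/M\}$. Here $M\ge2$ is a power of two with $M^d\asymp K/\ell$, chosen so that there are at most $K/2$ cubes in total.

**Filters.** Fix a real smooth $\gamma$ supported in the unit ball with $|\hat\gamma|\ge1/2$ on $[-1,1]^d$, and an integer $k\ge s/2$. Define

$$\hat\gamma_B(\xi)=\Big(\frac{\langle\xi\rangle}\Lambda\Big)^{2k}\hat\gamma\Big(\frac{\xi-\xi_B}\lambda\Big),\qquad\hat\phi_B=\frac{\mathbf 1_B}{\hat\gamma_B},\qquad T^*\psi_B=\gamma_B(-\,\cdot).$$

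Then $\gamma_B$ is supported in the unit ball, $|\hat\phi_B|\le C$, and $\|\psi_B\|^2\le C\Lambda^{2\beta}\lambda^d$. Within one shell we also have $\sum_B|\hat\gamma_B(\xi)|\le C(\langle\xi\rangle/\Lambda)^s$.

The process $Z_B(u)=\int\tau_u\psi_B\,dY$ has mean $\gamma_B*f(u)$, which vanishes outside $D=[-1,2]^d$. Its variance is at most $\varepsilon_B^2=C\sigma^2\Lambda^{2\beta}\lambda^d$. With $t_B=\varepsilon_B\sqrt{2\log n}$, set

$$F(Y)=\operatorname{Re}\sum_B\int_D\eta_{t_B}(Z_B(u))\,\tau_u\phi_B\,du.$$

This uses two real channels per cube. The integrand is mean-square continuous in $u$, uniformly in $f$. A fine Riemann sum therefore gives a scalar filter network whose risk is arbitrarily close to that of $F$.

**Risk.** The $\hat\phi_B$ have disjoint supports, and $\sum_B\hat\phi_B\hat\gamma_B$ is the indicator of $[-\bar\Lambda,\bar\Lambda]^d$. By (9),

$$R(F,f)\le C\ell\Big(\sigma^2+\sum_B\min\{\|\gamma_B*f\|^2,\varepsilon_B^2\}\Big).$$

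Since $\gamma_B*f$ is supported in $D$, we have $\|\gamma_B*f\|\le C\int|\hat\gamma_B\hat f|$. Within one shell this gives $\sum_B\|\gamma_B*f\|\le C\Lambda^{-s}$. The shell therefore contributes at most a constant times

$$\min\big\{\sigma^2\Lambda^{2\beta+d},\ \sigma\Lambda^{\beta-s}\lambda^{d/2},\ \Lambda^{-2s}\big\}.\tag{10}$$

If $\lambda=1$, the expression (10) is largest at $\Lambda=\Lambda_*$ or at $\Lambda=\sigma^{-1/(s+\beta)}$. So it is at most $r_*(\sigma)$.

If $\lambda=\Lambda/M$, put $x=\sigma\Lambda^{s+\beta+d/2}$. Then (10) equals

$$\sigma^{2\alpha}x^{-2\alpha}\min\{x^2,\ xM^{-d/2},\ 1\}.$$

This is largest at $x=M^{-d/2}$ or at $x=M^{d/2}$, so it is at most $\sigma^{2\alpha}M^{-d\min\{\alpha,1-\alpha\}}$. Summing over the $O(\ell)$ shells proves the claim.

If $K<C\ell$, take $\Lambda=\sigma^{-\alpha/s}$ and the single cube $B=[-\Lambda,\Lambda]^d$, with $\hat\gamma_B=\hat\gamma(\cdot/\Lambda)$ and threshold zero. This is one real channel. Its risk is at most $C(\sigma^2\Lambda^{2\beta+d}+\Lambda^{-2s})\le C\ell\,r(\sigma,K)$. □

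If $T^{-1}$ is a differential operator, as in [7, Example 1], this network uses data from a fixed bounded set only.

*Proof of Proposition 1.* Let $\mathsf c(x)=e^{i|x|^2/2}$. The convolution operator

$$Ug=(2\pi)^{-d/2}\,\mathsf c*g=(2\pi)^{-d/2}\,\mathsf c\cdot\widehat{\mathsf cg}$$

is unitary. Let $P$ be the projection onto the frequencies in $[-\bar\Lambda,\bar\Lambda]^d$, and let $Z=PT^{-1}Y$. The first activation is multiplication by $\tilde\chi$.

The variable $U(\tilde\chi Z)(\xi)$ has variance at most $\varepsilon(\xi)^2=C\sigma^2\langle\xi\rangle^{2\beta}$. Its mean, as a function of $\xi$, is within $C\sigma$ of $Uf$ in $L^2$. With $t(\xi)=\varepsilon(\xi)\sqrt{2\log n}$, set

$$F(Y)=\operatorname{Re}\,PU^{-1}\big[\mathbf 1_{[-\bar\Lambda,\bar\Lambda]^d}\ \eta_{t(\cdot)}\big(U(\tilde\chi Z)\big)\big].$$

The function $\mathsf cf=(\mathsf c\tilde\chi)f$ satisfies the bounds in Definition 2 and (4), up to a constant. By unitarity and (9),

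$$R(F,f)\le C\ell\Big(\sigma^2+\int_{[-\bar\Lambda,\bar\Lambda]^d}\min\{|\widehat{\mathsf cf}(\xi)|^2,\varepsilon(\xi)^2\}\,d\xi\Big).$$

On each shell, the integral is bounded by a constant times (10) with $\lambda=1$. Summing over the shells finishes the proof. □

### 4.4. Lower bound for U-nets

*Proof of Proposition 4.* Partition $[0,1]^d$ into cubes $Q$ of side $h=m^{1/d}\Lambda^{-1}=2^{-j}$. We show that the output on each cube carries little information about $\theta$. None of the constants below depends on $C_1$.

**What the output on $Q$ depends on.** Follow the expanding path back to level $\min\{j,J\}$, and follow the skip connections met on the way back to the first layer. The distances involved form geometric series. So $F(Y)|_Q$ is a function of

- (a) at most $(2w+2)^d$ vectors $\bar z_v^{\min\{j,J\}}$, and
- (b) the first-layer features $z^J_u$ with $u$ within distance $2wh$ of $Q$.

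Choose $D=\exp(\ell^C)\ge\sigma^{-10}$ that bounds the Lipschitz constant of this function, the number of features, their first absolute moments and the filter norms. Put $\delta=D^{-3}$.

Round the entries of (a) to multiples of $\delta$, and add independent $N(0,\delta^2)$ noise to the entries of (b). Call the result $Z_Q$. Let $\tilde F$ be the estimator that evaluates the same function at $Z_Q$ on each $Q$. Then

$$\mathbb E\|\tilde F-F\|^2_{L^2([0,1]^d)}\le h^{-d}D^3\delta^2\le\sigma^4.\tag{11}$$

**Information in $Z_Q$.** An integer variable $X$ has entropy at most $C\log(2+\mathbb E|X|)$. Hence the rounded part of $Z_Q$ has entropy at most $K\ell^C$.

Let $\Psi$ map a function to its features (b). Given $f$, the remaining part of $Z_Q$ is Gaussian with mean $\Psi Tf$ and covariance $\Sigma=\sigma^2\Psi\Psi^*+\delta^2I$. Comparison with $N(0,\Sigma)$ bounds its mutual information with $\theta$, given $\boldsymbol\omega$, by $\frac12\mathbb E|X|^2$, where $X=\Sigma^{-1/2}\Psi Tf$.

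By (5), (6) and the choice of $\Lambda$,

$$\mathbb E\langle Tf,g\rangle^2\le\frac{a^2m}{\Lambda^d}\sum_{\omega\in\Omega}|\langle Te_\omega,g\rangle|^2\le\frac{C\sigma^2}m\|g\|^2.$$

The operator $\Sigma^{-1/2}\Psi$ has norm at most $1/\sigma$. So $X$ has second moment at most $C/m$ in each unit direction.

Next we show that few directions matter. Consider the function $u\mapsto\langle Tf,\tau_u\psi_k\rangle$. Frequencies with $|\xi|_\infty>3\Lambda$ contribute at most $CDe^{-c\sqrt\Lambda}$ to it, which is below $\delta/(2D)$. The rest has partial derivatives of order $n$ bounded by $CD(3\Lambda)^n$. On a cube of side $1/\Lambda$, it is therefore within $\delta/(2D)$ of a Taylor polynomial of degree $C\log D$.

The positions in (b) are covered by $Cw^dm$ such cubes. Thus $\Psi Tf$ is within Euclidean distance $\delta$ of a fixed linear space of dimension at most $Km\ell^C$. Since $\Sigma\ge\delta^2I$, the vector $X$ is within distance one of a fixed space of that dimension. It follows that $\mathbb E|X|^2\le1+CK\ell^C$. Altogether,

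$$I(\theta;Z_Q\mid\boldsymbol\omega)\le K\ell^C.\tag{12}$$

**From information to risk.** The $\theta_k$ are independent, centered and bounded by one, so $\log\mathbb Ee^{t\cdot\theta}\le|t|^2/2$. Put $\bar\theta=\mathbb E[\theta\mid Z_Q,\boldsymbol\omega]$. The Donsker–Varadhan inequality with $t=\bar\theta$ bounds $|\bar\theta|^2/2$ by the relative entropy of the posterior with respect to the prior. By (12), $\mathbb E|\bar\theta|^2\le2K\ell^C$.

The points $h\omega_n$ lie in distinct unit cubes of the integer grid. Therefore

$$\int_Q\Big|\sum_nc_ne^{i\omega_n\cdot x}\Big|^2dx\le h^d\sum_{n,n'}|c_nc_{n'}|\,\big|\hat{\tilde\chi}(h\omega_n-h\omega_{n'})\big|\le Ch^d\sum_n|c_n|^2.$$

Hence the conditional mean of $f$ given $(Z_Q,\boldsymbol\omega)$ has expected squared norm at most $Ca^2h^dK\ell^C$ on $Q$. It is the best predictor based on these variables, so summing over $Q$ gives

$$\mathbb E\|\tilde F-f\|^2_{L^2([0,1]^d)}\ge\mathbb E\|f\|^2-Ca^2K\ell^C\ge a^2\big(cm-CK\ell^C\big).$$

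For $C_1$ large, this is at least $c\Lambda^{-2s}/m$, which in turn is at least $c\sigma^2$. By (11), the same bound holds for $F$ with a smaller constant. □

**Remark 2** (Truncated filters). Let $T=(1-\Delta)^{-\beta/2}$, and set the data to zero outside a set $\mathbb M\supset[0,1]^d$. The kernel of $T$ is analytic away from the origin and decays exponentially. Since $\chi$ is Gevrey, $\|Te_\omega\|_{L^2(\mathbb R^d\setminus\mathbb M)}\le Ce^{-c\sqrt\Lambda}$ for $\omega\in\Omega$. The proof above then applies with $\Psi\mathbf 1_{\mathbb M}$ in place of $\Psi$. For this operator, Theorem 2 and the U-net case of Corollary 1(2) thus also hold when the window cuts the filters.

### 4.5. Proof of Theorem 3

The family $\mathcal E$ is bounded in $H^t$ for every $t<1/2$, and it has a $\sigma$-net of polynomial size. Lemma 2 gives the claim about the minimax risk.

For the lower bound, define

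$$\Theta(t)=2^{1-q}\sum_{i=0}^{q-1}(-1)^i\binom{q-1}i\mathbf 1\{t\ge i\},\qquad f_\nu(x)=\chi(x)\,\Theta\Big(\frac{(x-x_0)\cdot\nu}\delta\Big).$$

The profile $\Theta$ has compact support, and $|\hat\Theta(r)|\le\min\{|r|^{q-2},|r|^{-1}\}$. For small $\delta$ we have $f_\nu\in\mathcal E$ and $\|f_\nu\|^2\asymp\delta$. Let $\nu$ be uniform on the sphere.

**A filter responds weakly in most directions.** For $\psi\in L^2$, put $\Psi=|\hat\psi|*\langle\cdot\rangle^{-d-1}$, so that $\|\Psi\|\le C\|\psi\|$. Fourier inversion for $\Theta$ writes $f_\nu$ as a superposition of the functions $e_{r\nu}$, $r\in\mathbb R$. By (5) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\sup_u\langle Tf_\nu,\tau_u\psi\rangle^2&\le C\Big(\int\delta|\hat\Theta(\delta r)|\,|r|^{-\beta}\Psi(r\nu)\,dr\Big)^2\\&\le C\int\delta^2|\hat\Theta(\delta r)|^2|r|^{1-d-2\beta}dr\int\Psi(r\nu)^2|r|^{d-1}dr.\end{aligned}$$

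The first integral in the last line converges by the choice of $q$ and equals $C\delta^{2\beta+d}$. Polar coordinates now give

$$\mathbb E_\nu\sup_u\langle Tf_\nu,\tau_u\psi\rangle^2\le C\delta^{2\beta+d}\|\psi\|^2.\tag{13}$$

**Linearization.** Let $R$ be the worst-case risk on $\mathcal E$, and note that $0\in\mathcal E$. Write

$$\bar F(f_\nu)=\bar F(0)+A_0Tf_\nu+E_\nu.$$

By (7) and (13),

$$\mathbb E_\nu\|A_0Tf_\nu\|^2\le C\delta^{2\beta+d}\|A_0\|_{HS}^2\le C\delta^{2\beta+d}\sigma^{-2}R.$$

Channels with $\psi_l=0$ do not contribute to $E_\nu$. In the other channels, the noise smooths each 1-Lipschitz activation into a function with second derivative at most $(\sigma\|\psi_l\|)^{-1}$. Taylor's formula and stability give

$$\|E_\nu\|^2\le\kappa_1^2\sum_{l,u}\frac{\langle Tf_\nu,\tau_u\psi_l\rangle^4}{\sigma^2\|\psi_l\|^2}\le\frac{\kappa^2\|f_\nu\|^2}{\sigma^2}\sum_l\sup_u\frac{\langle Tf_\nu,\tau_u\psi_l\rangle^2}{\|\psi_l\|^2}.$$

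By (7), both $\|\bar F(0)\|^2$ and $\|\bar F(f_\nu)-f_\nu\|^2$ are at most $R$. Using (13) once more,

$$c\delta\le\mathbb E_\nu\|f_\nu\|^2\le8R+C\,\frac{\delta^{2\beta+d}}{\sigma^2}\big(R+\kappa^2K\delta\big).$$

Choose $\delta^{2\beta+d}=c_1\sigma^2/(\kappa^2K)$ with a small constant $c_1$. The last term is absorbed by the left side, and $R\ge c\delta$ follows. □
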